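\documentclass[final,10pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{propp}{Property}[section]
\newdefinition{rmk}{Remark}[section]
\newdefinition{defe}{Definition}[section]
\newcommand{\bL}{{\bf L}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bh}{{\bf h}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bff}{{\bf f}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bO}{{\bf \Omega}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Analysis vs Synthesis in the Energy Norm -- Sparsifying the Cosparse Laplacian Model on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

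\begin{abstract}
We ask whether the cosparse analysis model of the graph Laplacian ${\bf L}$ has a stable sparse synthesis description, and show that the answer depends on the norm. For every connected undirected graph with $N$ vertices and positive weights, we construct a basis, orthonormal for the energy $\|{\bf x}\|^2={\bf x}^T{\bf L}{\bf x}$, in which every signal with $\|{\bf L}{\bf x}\|_0\le k$ has coefficients of $l_1$-norm at most $33\ln N\sqrt{k-1}\,\|{\bf x}\|$. A factor of order $\sqrt{\log N}$ is unavoidable. We also construct a frame for the energy norm, with frame bound ratio $O(\log^3N)$, in which every such signal has only $O(k\log^3N)$ non-zero coefficients. Consequently, $l_1$-minimization recovers the model exactly, up to additive constants, from $O(k\log^7N)$ Gaussian measurements of the edge differences. Both constructions extend to the Sobolev norms $({\bf x}^T{\bf L}^s{\bf x})^{1/2}$ with $1\le s\le2$. For every $0\le s<1$, which includes the Euclidean norm, there are unweighted graphs on which every basis or frame loses a power of $N$.
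\end{abstract}

\end{frontmatter}

\section{Introduction}
A signal model may describe a signal through the few atoms which generate it (\textit{sparse synthesis}), or through the many linear measurements which annihilate it (\textit{cosparse analysis}) \cite{elad}, \cite{cos}. For an orthonormal basis the two descriptions agree, the coefficients have the same geometry as the signal, and thresholding and $l_1$-minimization are well understood. It is therefore useful to know how far a given analysis model is from this situation.

Kotzagiannidis and Davies \cite{source} compared the two models for the Laplacian $\bL$ of a graph. On a connected graph, they showed that the signals for which $\bL\bx$ is supported on a given set of \textit{knots} are spanned by the constants and by the differences $\bL^\dagger(\be_u-\be_v)$ between knots. Up to translation, the analysis model is thus a constrained instance of the synthesis model of the Moore-Penrose Pseudoinverse (MPP) $\bL^\dagger$. This settles the algebraic relation between the models. It does not provide a stable representation, because the columns of $\bL^\dagger$ can be almost parallel, and a small signal may be the difference of two very large atoms.

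In this work, we show that on every connected graph the instability can be removed by a change of dictionary, at a polylogarithmic cost, provided that signals are measured in the energy norm. One dictionary serves all knot sets of all sizes, and the bounds do not involve the degrees, weights, spectrum or separators of the graph.
\\
\\
{\bf Why the Energy Norm?}\\
The energy $\bx^T\bL\bx$ is the usual measure of smoothness of a graph signal, and the members of the analysis model are exactly the interpolants of least energy. It also turns out to be the critical case. Among the quadratic forms $\bx^T\bL^s\bx$ with $0\le s\le2$, a polylogarithmic cost is attainable on all graphs if and only if $s\ge1$.
\\
\\
{\bf Contributions.} For connected undirected graphs with positive weights, and signals taken modulo constants, we obtain:
\begin{enumerate}
\item An energy-orthonormal basis in which the ratio of the $l_1$- and $l_2$-norms of the coefficients of any signal with $k$ knots is at most $33\ln N\sqrt{k-1}$ (Thm.\ \ref{thmbasis}). The logarithm is optimal among hierarchical bases, and in the worst case no orthonormal basis improves it beyond its square root (Prop.\ \ref{proplog}).
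\item A frame for the energy norm, with frame bound ratio $O(\log^3N)$, in which these signals are exactly $O(k\log^3N)$-sparse (Thm.\ \ref{thmframe}).
\item A transition at Sobolev order $s=1$: both results hold for $1\le s\le2$, and fail by a power of $N$ on suitable graphs for each $0\le s<1$ (Thm.\ \ref{thmtrans}).
\item Uniform and robust recovery by a convex program from $O(k\log^7N)$ Gaussian measurements of the edge differences (Cor.\ \ref{correc}).
\end{enumerate}
{\bf Related Work.}
For the incidence matrix, whose cosparse signals are piecewise constant, spanning tree wavelets give a sparsifying Euclidean orthonormal basis on any graph \cite{sks}. The cosparse signals of $\bL$ are harmonic away from their knots and depend on all of the weights, and the constructions known to us require structure. Spline wavelets exist on circulant graphs \cite{splinesw}. Hierarchical bases \cite{yser}, multilevel frames \cite{bpx} and operator-adapted wavelets \cite{owhadi} rely on the geometry of a Euclidean domain. Pyramids based on Kron reduction are defined for general graphs \cite{pyr}, but without a guarantee of the present kind.

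The closest result is due to Kelner, Koehler, Meka and Rohatgi \cite{kkmr}. In the language of sparse regression, they construct a sparsity-preserving orthogonalization for any positive definite matrix supported on a graph of treewidth $t$, at a cost which grows with $t$. They also prove that for general matrices a power of $t$ is necessary in the sample complexity of preconditioned $l_1$-minimization. Our results remove the treewidth for Laplacians. The same authors study $l_1$-representations in large dictionaries, without a frame condition, in \cite{feat}. Earlier, \cite{kkmm} treated regression without a condition number when the covariates and the response are jointly walk-summable, which restricts the coefficients.

Schild, Rao and Srivastava \cite{srs} showed that in an unweighted graph the unit electrical flow between the ends of an \textit{average edge} has $l_1$-norm $O(\log^2N)$. The case $k=2$ of Thm.\ \ref{thmbasis} gives an $l_1$-bound for the normalized flows between \textit{all pairs} of vertices, after one orthogonal change of coordinates. In Sect.\ 4 we borrow their idea of estimating the energy between level sets of hitting probabilities, together with the diagonally dominant subsets of \cite{chol} and importance sampling as in \cite{ss}. The elimination order of Sect.\ 3 is guided by the resistance curvature of Devriendt and Lambiotte \cite{curv}, and uses a reweighting argument in the spirit of \cite{cw}.
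\\
\\
Sect.\ 2 collects the required graph theory. Sect.\ 3 states the problem and constructs the orthonormal basis. Sect.\ 4 constructs the frame and locates the transition in the Sobolev scale. Sect.\ 5 derives recovery guarantees, and Sect.\ 6 concludes. The lower bounds are proved in the appendix.

\section{Preliminaries}
\subsection{Notation}
Vectors and matrices are set in bold, $\be_u$ is a canonical basis vector, and ${\bf 1}_C$ is the indicator of a set $C$. The all-ones vector is ${\bf 1}$. We write $\|\cdot\|_0$ for the number of non-zero entries and $\|\cdot\|_1,\|\cdot\|_2$ for the usual norms. The symbol $\preceq$ denotes the positive semi-definite order. The letter $C$ and the constants in $O(\cdot)$ are absolute.

\subsection{Graph Theory}
Throughout, $G=(V,E)$ is connected and undirected, with $N\ge2$ vertices and edge weights $A_{u,v}>0$. Its Laplacian is $\bL={\bf S}^T{\bf S}$, where $({\bf S}\bx)_{\{u,v\}}=\sqrt{A_{u,v}}(x(u)-x(v))$. We identify signals which differ by a constant. On the resulting space of dimension $N-1$, the \textit{energy} inner product and norm are
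\[\ip{\bx}{{\bf y}}=\bx^T\bL{\bf y},\qquad\|\bx\|=\|{\bf S}\bx\|_2 .\]
Orthogonality refers to this inner product unless stated otherwise. The \textit{dipole} $\bg_{uv}=\bL^\dagger(\be_u-\be_v)$ satisfies
\[\ip{\bg_{uv}}{\bx}=x(u)-x(v),\qquad\|\bg_{uv}\|^2=R(u,v),\]
where $R$ is the effective resistance.

\subsection{Splines and Kron Reduction}
The \textit{knots} of $\bx$ are the vertices at which $\bL\bx$ is non-zero. A \textit{spline on} $T\subseteq V$ is a signal whose knots lie in $T$. Let $|T|\ge2$. For $w\in T$, let $\bh^T_w$ be the spline on $T$ which equals $1$ at $w$ and $0$ on $T\setminus\{w\}$. (On $\bh$, $c$ and $d$, the superscript $T$ always refers to the vertex set.) The value $h^T_w(u)$ is the probability that the random walk from $u$ first meets $T$ at $w$, so
\begin{equation}\label{pu}
\bh_w^T\ge0,\qquad\sum_{w\in T}\bh^T_w={\bf 1}.
\end{equation}
The \textit{Kron reduction} $\bL_T$ is the Schur complement of $\bL$ onto $T$. We use the following classical facts.

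\begin{propp}[see \cite{kron}, \cite{foster}]\label{kronp}
The matrix $\bL_T$ is the Laplacian of a connected graph on $T$, with weights $c^T_{uv}\ge0$ and degrees $d^T_w=\sum_{v\ne w}c^T_{wv}$. Moreover:\\
$(i)$ A spline $\bx$ on $T$ satisfies $(\bL\bx)_T=\bL_T\bx_T$. In particular, $\bL_T$ is the Gram matrix of the $\bh^T_w$, and $\|\bh^T_w\|^2=d^T_w$.\\
$(ii)$ Effective resistances between vertices of $T$ are the same for $\bL_T$ and $\bL$.\\
$(iii)$ (Foster's Theorem) $\sum_{\{u,v\}\subseteq T}c^T_{uv}R(u,v)=|T|-1$.
\end{propp}

Removing a vertex $w$ from $T$ changes the remaining splines according to
\begin{equation}\label{update}
\bh^{T\setminus\{w\}}_v=\bh^T_v+\frac{c^T_{wv}}{d^T_w}\,\bh^T_w,\qquad v\in T\setminus\{w\}.
\end{equation}
Indeed, the right side has the prescribed values on $T\setminus\{w\}$, and by $(i)$ it has no knot at $w$. Here $\bh^{\{v\}}_v={\bf 1}$.

\section{The (Co)sparse Model in an Orthonormal Basis}
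\subsection{Problem Statement and Context}
For $2\le k\le N$, the cosparse analysis model of $\bL$ is the union of subspaces
\[U_k=\{\bx:\|\bL\bx\|_0\le k\}.\]
To see the instability of its MPP description, consider the unweighted cycle. The dipole of two adjacent vertices has energy less than $1$. It is the difference of two columns of $\bL^\dagger$, each of which has energy $(N^2-1)/(12N)$.

A $k$-sparse vector $\bc$ satisfies $\|\bc\|_1\le\sqrt k\|\bc\|_2$, and many uses of sparsity rest on this inequality. We measure how closely it can be reproduced for $U_k$, whose subspaces have dimension $k-1$ modulo constants.

\begin{defe}\label{defK}
An orthonormal basis $\{\bphi_n\}$ \textit{sparsifies the model with factor} $K$ if
\[\sum_n|\ip{\bx}{\bphi_n}|\le K\sqrt{k-1}\,\|\bx\|\qquad\text{for all }2\le k\le N\text{ and }\bx\in U_k.\]
\end{defe}
Every orthonormal basis achieves $K=\sqrt{N}$. We seek one for which $K$ is logarithmic.

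\subsection{The Cosparse Analysis Model}
The dipoles between the knots span each analysis subspace \cite{source}. Kron reduction selects an expansion in them which is free of large cancellations.

\begin{lem}\label{lemdip}
Every spline $\bx$ on $T$, $|T|\ge2$, can be written as $\bx=\sum_{\{u,v\}\subseteq T}\gamma_{uv}\bg_{uv}$ with
\[\sum_{\{u,v\}\subseteq T}|\gamma_{uv}|\,\|\bg_{uv}\|\le\sqrt{|T|-1}\,\|\bx\|.\]
\end{lem}
\begin{proof}
Take $\gamma_{uv}=c^T_{uv}(x(u)-x(v))$. By Property \ref{kronp} $(i)$, we have $\bL\bx=\sum\gamma_{uv}(\be_u-\be_v)$ and $\|\bx\|^2=\sum c^T_{uv}(x(u)-x(v))^2$. The first identity gives the expansion. The second gives the bound, by the Cauchy-Schwarz inequality and Foster's Theorem.
\end{proof}
It therefore suffices to verify Def.\ \ref{defK} for dipoles.

\subsection{The Sparse Synthesis Model}
Remove the vertices one at a time, to obtain $V=T_N\supset T_{N-1}\supset\dots\supset T_1$ with $T_n\setminus T_{n-1}=\{w_n\}$. The associated \textit{hierarchical basis} is
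\[\bphi_n=\bh^{T_n}_{w_n}\Big/\sqrt{d^{T_n}_{w_n}},\qquad n=2,\dots,N.\]
It is orthonormal, since for $n'<n$ the knots of $\bphi_{n'}$ lie in $T_{n-1}$, where $\bphi_n$ vanishes. The task is to choose the order.

By (\ref{update}), the removal of $w$ moves any probability mass at $w$ to its neighbours in the reduced graph. We need to control how far this moves the two ends of a dipole apart. Define
\[t_w=\frac12\sum_{v\in T\setminus\{w\}}c^T_{wv}R(w,v)-1,\qquad w\in T.\]
This is the negative of the resistance curvature \cite{curv} of the reduced graph.

\begin{lem}\label{lemdrift}
We have $\sum_{w\in T}t_w=-1$. For distinct $w,v\in T$, we have $d^T_wR(w,v)\ge1$ and
\[\sum_{w'\in T\setminus\{w\}}\frac{c^T_{ww'}}{d^T_w}R(w',v)=R(w,v)+\frac{2t_w}{d^T_w}.\]
\end{lem}
\begin{proof}
The first claim is Foster's Theorem. The second follows from $1=\ip{\bg_{wv}}{\bh^T_w}\le\sqrt{R(w,v)d^T_w}$. For the third, put $F(z)=R(z,v)-R(z,w)$. Expanding the resistances in terms of $\bL^\dagger$ shows that $F=2\bg_{wv}$ up to a constant. Hence $(\bL_TF_T)(w)=2$. Written out, this reads
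\[d^T_wR(w,v)-\sum_{w'}c^T_{ww'}R(w',v)+2(t_w+1)=2.\qedhere\]
\end{proof}

Vertices with $t_w\le0$ can thus be removed without increasing the expected resistance. There may be few of them, however, and repeatedly moving the same dipole creates many coefficients. The next lemma balances these two costs.

\begin{lem}\label{lemrate}
Let $\kappa>0$, and put
\[\lambda_w=\max_{0\le y\le1}\,(t_wy^2+\kappa y)>0,\qquad W=\{w\in T:\lambda_w\le2\kappa\}.\]
Then $\sum_{w\in W}1/\lambda_w\ge|T|/(2\kappa)$.
\end{lem}
\begin{proof}
If $t_w\ge-\kappa/2$, then $\lambda_w=\kappa+t_w$. Otherwise $\lambda_w=\kappa^2/(4|t_w|)$. In both cases,
\[\frac1{\lambda_w}\ge\frac{\kappa-t_w}{\kappa^2}.\]
Since $\sum_wt_w<0$, summation gives $\sum_{w\in T}1/\lambda_w\ge|T|/\kappa$. The vertices outside $W$ contribute at most $|T|/(2\kappa)$.
\end{proof}

We can now state the first main result.

\begin{thm}\label{thmbasis}
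Every connected undirected graph with positive weights has a hierarchical basis, orthonormal in the energy inner product, such that
\[\sum_{n=2}^N|\ip{\bx}{\bphi_n}|\le33\ln N\,\sqrt{k-1}\,\|\bx\|\qquad\text{for all }2\le k\le N\text{ and }\bx\in U_k.\]
It can be computed deterministically with polynomially many operations on real numbers.
\end{thm}
\begin{proof}
Set $p=6\ln N$ and $\kappa=1/(2p)$.

\textit{The potential.} Let $T$ be the current set. For each pair $e=\{u,v\}$ of distinct vertices of $V$, we maintain a probability measure $\pi_e$ on $T\times T$ with marginals $(h^T_w(u))_{w\in T}$ and $(h^T_w(v))_{w\in T}$. Initially it is the point mass at $(u,v)$. When $w$ is removed, we draw $w'$ with probability $c^T_{ww'}/d^T_w$ and replace each coordinate which equals $w$ by this same $w'$. By (\ref{update}), the new measure has the required marginals. Define
\[Y_e=\frac1{\sqrt{R(u,v)}}\Big(\int\sqrt R\,d\pi_e+\kappa\sum_{n>|T|}|\phi_n(u)-\phi_n(v)|\Big),\]
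so that $Y_e=1$ initially. Let $B_w\subseteq T\times T$ consist of the pairs with exactly one coordinate equal to $w$, and put
\[a_e(w)=\frac1{\sqrt{R(u,v)}}\int_{B_w}\sqrt R\,d\pi_e .\]
Then $a_e(w)\le Y_e$ and $\sum_{w\in T}a_e(w)\le2Y_e$.

\textit{The effect of one removal.} Suppose that $w$ is removed. The new coefficient has modulus
\[\frac{|h^T_w(u)-h^T_w(v)|}{\sqrt{d^T_w}}\le\frac{\pi_e(B_w)}{\sqrt{d^T_w}}.\]
Mass outside $B_w$ either stays in place or remains on the diagonal, where $R=0$. Consider a unit of mass at $(w,z)$ or $(z,w)$, with $z\neq w$. Put $y=(d^T_wR(w,z))^{-1/2}$, which lies in $[0,1]$ by Lemma \ref{lemdrift}. By the same lemma and Jensen's inequality, the mean of $\sqrt R$ after the move is at most
\[\sqrt{R(w,z)}\sqrt{1+2t_wy^2}\le\sqrt{R(w,z)}\,(1+t_wy^2).\]
The contribution of this mass to $\kappa$ times the new coefficient is at most $\kappa/\sqrt{d^T_w}=\kappa y\sqrt{R(w,z)}$. The new value $Y_e'$ therefore satisfies
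\begin{equation}\label{step}
Y'_e\le Y_e+\lambda_wa_e(w).
\end{equation}

\textit{The choice of $w$.} Let $n=|T|$, and draw $w\in W$ with probability proportional to $1/\lambda_w$. By Lemma \ref{lemrate},
\[\mathbb E[\lambda_wa_e(w)]=\frac{\sum_{w\in W}a_e(w)}{\sum_{w\in W}1/\lambda_w}\le\frac{4\kappa}nY_e .\]
For $w\in W$ we have $p\lambda_wa_e(w)\le Y_e$. Since $(1+\xi/p)^p\le\exp(\xi)\le1+2\xi$ for $0\le\xi\le1$, Eq.\ (\ref{step}) gives
\[\mathbb E[(Y_e')^p]\le Y_e^p+2pY_e^{p-1}\,\mathbb E[\lambda_wa_e(w)]\le\Big(1+\frac4n\Big)Y_e^p .\]
At each step we remove a vertex which minimizes $\sum_e(Y'_e)^p$. Finding it takes polynomially many operations. At the end,
\[\sum_eY_e^p\le N^2\prod_{n=2}^N\Big(1+\frac4n\Big)\le N^6,\]
so every $Y_e$ is at most $N^{6/p}=\exp(1)$. For all $u\neq v$, this yields
\[\sum_n|\ip{\bg_{uv}}{\bphi_n}|\le\frac{\exp(1)}\kappa\sqrt{R(u,v)}\le33\ln N\,\|\bg_{uv}\|.\]
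Lemma \ref{lemdip} extends the bound to $U_k$.
\end{proof}

\begin{rmk}
If all but the $m$ largest entries of a vector $\bc$ are discarded, the $l_2$-error is at most $\|\bc\|_1/\sqrt m$. Thresholding in this basis thus approximates every $\bx\in U_k$ to relative energy-norm error $\epsilon$ with $O(k\epsilon^{-2}\log^2N)$ terms.
\end{rmk}

Some dependence on $N$ is necessary.

\begin{prop}\label{proplog}
$(i)$ On the unweighted complete graph, every hierarchical basis has factor $K\ge\ln N/\sqrt2$.\\
$(ii)$ On the unweighted complete binary tree of depth $H$, where $N=2^{H+1}-1$, every orthonormal basis has factor $K\ge\sqrt H/16$.
\end{prop}
\noindent\textit{Proof.} See \ref{appa}.

\section{The (Co)sparse Model in a Frame}
\subsection{Motivation: From Compressibility to Sparsity}
Thm.\ \ref{thmbasis} shows that the model is compressible. An inclusion between unions of subspaces requires exact zeros, and an orthonormal basis cannot provide these in general.

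To see this, normalize the basis vectors to vanish at a vertex $o$, and let ${\bf \Phi}_o$ be the square matrix of their remaining entries. Then ${\bf \Phi}_o{\bf \Phi}_o^T$ is the inverse of $\bL$ with row and column $o$ deleted. For weighted complete graphs, this inverse ranges over an open set of dimension $N(N-1)/2$. For almost all weights, every such ${\bf \Phi}_o$ thus has at least $N(N-1)/2$ non-zero entries, and some dipole $\bg_{uo}$ has at least $N/2$ non-zero coefficients.

We therefore relax orthonormality to a frame condition. The splines $\bh^T_w$ have large supports, but by (\ref{pu}) only few of them are large at any one vertex. We cut them into slices according to their values, and retain a small sample of the low slices.

\subsection{General Graphs}
Let $J=\lceil\log_2(8N)\rceil$. For a set $T$ with $|T|\ge2$, a vertex $w\in T$ and $1\le j\le J$, define entrywise
\[\bff_{wj}=\frac{\min\{2^{-j},(\bh^T_w-2^{-j})_+\}}{\sqrt{d^T_w}},\qquad{\bf r}_w=\frac{\min\{2^{-J},\bh^T_w\}}{\sqrt{d^T_w}},\]
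so that $\bh^T_w/\sqrt{d^T_w}=\sum_{j=1}^J\bff_{wj}+{\bf r}_w$.

\begin{lem}\label{lemslice}
We have $\|\bff_{wj}\|^2\le2^{-j}$ and $\|{\bf r}_w\|^2\le2^{-J}$. For each $j$,
\[\sum_{w,w'\in T}|\ip{\bff_{wj}}{\bff_{w'j}}|\le2|T|.\]
\end{lem}
\begin{proof}
Let $\theta$ be non-decreasing and $1$-Lipschitz, with $\theta(0)=0$. An edgewise comparison gives
\[\|\theta(\bh^T_w)\|^2\le\ip{\theta(\bh^T_w)}{\bh^T_w}=\theta(1)\,d^T_w .\]
The equality holds because the knots of $\bh^T_w$ lie in $T$, and $\theta(\bh^T_w)$ vanishes on $T\setminus\{w\}$. This proves the norm bounds.

If $f_{wj}(u)\ne0$, then $h^T_w(u)>2^{-j}$. By (\ref{pu}), at most $2^{j+1}$ of the $\bff_{wj}$, $w\in T$, vary along any given edge. By the Cauchy-Schwarz inequality, the double sum is at most
\[\sum_{\{u,v\}\in E}A_{u,v}\Big(\sum_{w\in T}|f_{wj}(u)-f_{wj}(v)|\Big)^2\le2^{j+1}\sum_{w\in T}\|\bff_{wj}\|^2\le2|T|.\qedhere\]
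\end{proof}

\begin{lem}\label{lemround}
There are a set $F\subset T$ with $|T|/16\le|F|<|T|$, and numbers $\rho_{wj}\ge1$, such that:\\
$(i)$ $\sum_{j=1}^J\rho_{wj}\le5J$ for all $w\in F$;\\
$(ii)$ $\sum_{w\in F}\ip{\bx}{\bff_{wj}}^2/\rho_{wj}\le\|\bx\|^2$ for all $j$ and $\bx$;\\
$(iii)$ $(\bL_T)_{F,F}\succeq\frac12\,\mathrm{diag}(d^T_w)_{w\in F}$.
\end{lem}
\begin{proof}
Put $\rho_{wj}=1+\sum_{w'\in T}|\ip{\bff_{wj}}{\bff_{w'j}}|$. For fixed $j$, diagonal dominance shows that the Gram matrix of the $\bff_{wj}$ is at most $\mathrm{diag}(\rho_{wj})$. The Gram matrix of the $\bff_{wj}/\sqrt{\rho_{wj}}$ thus has norm at most $1$, which gives $(ii)$ for any $F$.

By Lemma \ref{lemslice} and Markov's inequality, at least half of the vertices of $T$ satisfy $(i)$. Mark each of these independently with probability $1/4$. Let $F$ consist of the marked vertices $w$ whose total weight $c^T$ to the other marked vertices is at most $d^T_w/2$. By Markov's inequality, a marked vertex belongs to $F$ with probability at least $1/2$. Hence $|F|\ge|T|/16$ for some outcome. The definition of $F$ excludes $F=T$, and gives $(iii)$ by diagonal dominance.
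\end{proof}

\begin{thm}\label{thmframe}
For every connected undirected graph with positive weights, there is a matrix ${\bf \Psi}$ with $N$ rows, $O(N\log N)$ columns and at most $\Delta=O(\log^3N)$ non-zero entries per row, such that $\bO={\bf \Psi}^T\bL$ satisfies
\begin{equation}\label{frame}
\|\bx\|\le\|\bO\bx\|_2\le\beta\|\bx\|\quad\text{for all }\bx,\qquad\beta^2=O(\log^3N).
\end{equation}
In particular, $\|\bO\bx\|_0\le\Delta k$ for all $k$ and all $\bx\in U_k$.
\end{thm}
\begin{proof}
\textit{A frame of slices.} Start from $T_0=V$. Apply Lemma \ref{lemround} to $T_i$ to obtain $F_i$, and put $T_{i+1}=T_i\setminus F_i$. A single vertex remains after $I\le16\ln N$ rounds. For $w\in F_i$, the symbols $\bh_w,d_w,\bff_{wj},{\bf r}_w,\rho_{wj}$ now refer to $T_i$.

The spaces $\mathrm{span}\{\bh_w:w\in F_i\}$ are mutually orthogonal, since the $i$-th consists of splines on $T_i$ which vanish on $T_{i+1}$. Their dimensions add up to $N-1$, and their Gram matrices are $(\bL_{T_i})_{F_i,F_i}$. Lemma \ref{lemround} $(iii)$ therefore gives
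\[\|\bx\|^2\le2\sum_w\frac{\ip{\bx}{\bh_w}^2}{d_w}\le4\sum_w\Big(\sum_j\ip{\bx}{\bff_{wj}}\Big)^2+4\sum_w\ip{\bx}{{\bf r}_w}^2 .\]
The last term is at most $4N2^{-J}\|\bx\|^2\le\|\bx\|^2/2$. Put $\bpsi_{wj}=\sqrt{40J/\rho_{wj}}\;\bff_{wj}$. Then
\begin{equation}\label{full}
\|\bx\|^2\le\sum_{w,j}\ip{\bx}{\bpsi_{wj}}^2\le40J^2I\,\|\bx\|^2 .
\end{equation}
The lower bound follows from the Cauchy-Schwarz inequality in $j$ and Lemma \ref{lemround} $(i)$. The upper bound follows by summing Lemma \ref{lemround} $(ii)$ over all slices and rounds.

\textit{Sampling.} Retain each $\bpsi_{wj}$ independently with probability
\[p_j=\min\{1,1000J^22^{-j}\},\]
and divide it by $\sqrt{p_j}$ if it is retained. The expected frame operator is unchanged. Since $\|\bpsi_{wj}\|^2\le40J2^{-j}$, each of its summands with $p_j<1$ has norm at most $\delta=1/(25J)$. The remaining summands are deterministic, and may be split into pieces of norm at most $\delta$.

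We use the matrix Chernoff bound \cite[Thm.\ 1.1]{tropp}. Consider a sum of independent positive semi-definite operators of norm at most $\delta$, in dimension at most $N$, whose expectation has extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$. Its spectrum lies in $[\mu_{\min}/2,2\mu_{\max}]$, except with probability at most $2N\exp(-\mu_{\min}/(8\delta))$. Here $\mu_{\min}\ge1$, so this probability is below $1/4$. Outside this event, the sample satisfies (\ref{full}) with the constants $1/2$ and $80J^2I$.

The expected number of retained vectors which are non-zero at a vertex $u$ is at most
\[\sum_{i}\sum_{w\in F_i}\ \sum_{j:\,2^{-j}<h_w(u)}1000J^22^{-j}\le2000J^2\sum_i\sum_{w\in F_i}h_w(u)\le2000J^2I,\]
by (\ref{pu}). The scalar Chernoff bound shows that this number exceeds $\Delta=12000J^2I$ with probability at most $2^{-\Delta}<1/(4N)$. With probability at least $1/2$, the frame bounds and all $N$ counting bounds thus hold together. We take the sampled vectors, multiplied by $\sqrt2$, as the columns of ${\bf \Psi}$. There are at most $NJ$ of them.

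Finally, if $\bx\in U_k$, then ${\bf \Psi}^T\bL\bx$ is a combination of at most $k$ rows of ${\bf \Psi}$.
\end{proof}

\begin{rmk}\label{remdual}
Let $\bD$ be the MPP of $\bO$ with respect to the energy inner product, that is, the canonical dual frame. Then $\bD\bO\bx=\bx$ and $\|\bD\bc\|\le\|\bc\|_2$, and
\[U_k\subseteq\{\bx:\|\bO\bx\|_0\le\Delta k\}\subseteq\{\bD\bc:\|\bc\|_0\le\Delta k\}.\]
This is the nesting which \cite{source} established for $(\bL,\bL^\dagger)$, now for a pair of operators of condition number $O(\log^{3/2}N)$. In matrix terms, Eq.\ (\ref{frame}) states that ${\bf \Psi}{\bf \Psi}^T$ approximates the quadratic form of $\bL^\dagger$ on zero-sum vectors within a factor $O(\log^3N)$, although ${\bf \Psi}$ has only $O(N\log^3N)$ non-zero entries.
\end{rmk}

\subsection{The Sobolev Scale}
For $0\le s\le2$, let $\|\bx\|_{(s)}^2=\bx^T\bL^s\bx$, where $\bL^0={\bf I}_N-\frac1N{\bf 1}{\bf 1}^T$. Order $0$ is the Euclidean norm modulo constants, and order $1$ is the energy norm. Below order $1$, already the dipoles obstruct any stable representation.

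\begin{prop}\label{propneg}
For every $0\le s<1$, there are connected unweighted graphs with arbitrarily large $N$ which have the following property. If $\bD$ is a dictionary of any size with $\|\bD\bc\|_{(s)}\le\|\bc\|_2$ for all $\bc$, then for some dipole $\bx$, every representation $\bx=\bD\bc$ satisfies
\[\|\bc\|_1\ge\tfrac14N^{(1-s)/16}\,\|\bx\|_{(s)}.\]
\end{prop}
\noindent\textit{Proof.} See \ref{appb}.\\
\\
Together with the two constructions, this locates the transition.

\begin{thm}\label{thmtrans}
Let orthonormality, Def.\ \ref{defK} and Eq.\ (\ref{frame}) refer to $\|\cdot\|_{(s)}$.\\
$(i)$ If $1\le s\le2$, every connected graph with positive weights has an orthonormal basis with factor $33\ln N$. It also has an operator $\bO$ which satisfies (\ref{frame}), with $\|\bO\bx\|_0=O(k\log^3N)$ on $U_k$.\\
$(ii)$ If $0\le s<1$, then on the graphs of Prop.\ \ref{propneg} every orthonormal basis has factor at least $\frac14N^{(1-s)/16}$. Moreover, every linear operator with $\|\bx\|_{(s)}\le\|\bO\bx\|_2\le\beta\|\bx\|_{(s)}$ satisfies
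\[\beta^2\max_{\bx\in U_2}\|\bO\bx\|_0\ge\tfrac1{16}N^{(1-s)/8}.\]
\end{thm}
\begin{proof}
$(i)$ Put $\sigma=2-s$. The matrix $\bL'=\bL^\sigma$ is the Laplacian of a connected weighted graph. This is clear for $\sigma\in\{0,1\}$. For $0<\sigma<1$, it is a positive multiple of $\int_0^\infty({\bf I}_N-\exp(-t\bL))\,t^{-1-\sigma}dt$. Its off-diagonal entries are thus non-positive, and its nullspace consists of the constants.

The map $\bx\mapsto\bx'=\bL^{s-1}\bx$ is a bijection modulo constants. It satisfies $\bL'\bx'=\bL\bx$ and $\bx'^T\bL'\bx'=\|\bx\|^2_{(s)}$. Apply Thms.\ \ref{thmbasis} and \ref{thmframe} to $\bL'$.

$(ii)$ An orthonormal basis satisfies the hypothesis of Prop.\ \ref{propneg}. So does the canonical dual $\bD$ of $\bO$. In the latter case, the representation $\bc=\bO\bx$ has $\|\bc\|_1\le\beta\sqrt{\|\bO\bx\|_0}\,\|\bx\|_{(s)}$.
\end{proof}

\section{Convex Recovery Guarantees on Graphs}
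Uniqueness and sampling bounds for $U_k$ were discussed in \cite{source}, where recovery algorithms were left for future work. We consider measurements which are isotropic for the energy norm. Let
\[{\bf M}=m^{-1/2}{\bf G}{\bf S},\]
where ${\bf G}\in\mathbb R^{m\times|E|}$ has independent standard Gaussian entries. Given ${\bf y}$ with $\|{\bf y}-{\bf M}\bx\|_2\le\eta$, let $\hat\bx$ be any solution of
\begin{equation}\label{bp}
\min_{\bf z}\|\bO{\bf z}\|_1\quad\text{subject to}\quad\|{\bf y}-{\bf M}{\bf z}\|_2\le\eta .
\end{equation}
The following corollary combines our constructions with the standard Gaussian width argument for frames (cf.\ \cite{kr}).

\begin{cor}\label{correc}
On every connected graph with positive weights, each of the following statements holds with probability at least $1-\exp(-m/200)$.\\
$(i)$ Let $\bO$ be as in Thm.\ \ref{thmframe}, and $m\ge Ck\log^7N$. Then for all $\bx$,
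\[\|\hat\bx-\bx\|\le\max\Big\{4\eta,\ \frac{\tau(\bx)}{\beta\sqrt{\Delta k}}\Big\},\]
where $\tau(\bx)$ is the $l_1$-norm of $\bO\bx$ outside its $\Delta k$ largest entries. If $\eta=0$, every $\bx\in U_k$ is thus recovered exactly, up to a constant.\\
$(ii)$ Let $\bO\bx=(\ip{\bx}{\bphi_n})_n$ for the basis of Thm.\ \ref{thmbasis}, let $0<\epsilon<1$, and $m\ge Ck\epsilon^{-2}\log^3N$. Then $\|\hat\bx-\bx\|\le\max\{4\eta,\epsilon\|\bx\|\}$ for all $\bx\in U_k$.
\end{cor}
\begin{proof}
For $\varrho>0$, let $Z=\{{\bf z}:\|{\bf z}\|=1,\ \|\bO{\bf z}\|_1\le\varrho\}$. In both cases ${\bf z}=\bD\bO{\bf z}$, for a dictionary $\bD$ with $O(N\log N)$ atoms of norm at most $1$. The Gaussian width $\omega$ of the set ${\bf S}Z$ of Euclidean unit vectors is therefore $O(\varrho\sqrt{\log N})$. Gordon's theorem \cite{gordon} states that
\[\inf_{{\bf z}\in Z}\|{\bf G}{\bf S}{\bf z}\|_2\ge\frac m{\sqrt{m+1}}-\omega-t\]
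with probability at least $1-\exp(-t^2/2)$. If $m\ge C\varrho^2\log N$, the choice $t=\sqrt m/10$ gives $\|{\bf M}{\bf z}\|_2\ge1/2$ on $Z$. The error ${\bf z}=\hat\bx-\bx$ has $\|{\bf M}{\bf z}\|_2\le2\eta$. Hence
\[\|{\bf z}\|\le4\eta\qquad\text{or}\qquad\varrho\|{\bf z}\|<\|\bO{\bf z}\|_1 .\]

For $(i)$, take $\varrho=4\beta\sqrt{\Delta k}$, and let $\Lambda$ index the $\Delta k$ largest entries of $\bO\bx$. From $\|\bO\hat\bx\|_1\le\|\bO\bx\|_1$ we obtain
\[\|\bO{\bf z}\|_1\le2\|(\bO{\bf z})_\Lambda\|_1+2\tau(\bx)\le\frac\varrho2\|{\bf z}\|+2\tau(\bx).\]
The second alternative then gives $\|{\bf z}\|\le4\tau(\bx)/\varrho$.

For $(ii)$, take $\varrho=66\,\epsilon^{-1}\sqrt k\ln N$. By Thm.\ \ref{thmbasis}, $\|\bO{\bf z}\|_1\le2\|\bO\bx\|_1\le\varrho\epsilon\|\bx\|$.
\end{proof}

One further measurement, of ${\bf 1}^T\bx$, determines the constant.
\\
\\
{\bf Sparse Regression.} Let ${\bf \Theta}=\bL+{\bf P}$ be a generalized Laplacian, where ${\bf P}\neq{\bf 0}$ is diagonal and non-negative. Adjoin a vertex which is joined to each $u$ with weight $P_{u,u}$. A $k$-sparse vector ${\bf b}\in\mathbb R^N$ corresponds to the signal $({\bf \Theta}^{-1}{\bf b},0)$ on the enlarged graph. This signal has at most $k+1$ knots and energy ${\bf b}^T{\bf \Theta}^{-1}{\bf b}$. Up to the factor $m^{-1/2}$, its measurements are inner products of ${\bf b}$ with independent samples from $\mathcal N({\bf 0},{\bf \Theta}^{-1})$, and (\ref{bp}) with $\eta=0$ is the preconditioned basis pursuit of \cite{kkmr}.

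By Cor.\ \ref{correc}, this method succeeds with $O(k\log^7N)$ samples for every such Gaussian free field, with a preconditioner that depends on ${\bf \Theta}$. In contrast, \cite{kkmr} shows that every graph of treewidth $t$ supports a positive definite ${\bf \Theta}$ for which every preconditioner needs $\Omega(t^{1/20})$ samples, at sparsity $O(\log N)$.

\section{Conclusion}
In the energy norm, the cosparse Laplacian model of any connected graph lies within polylogarithmic factors of a classical sparse model. It is compressible in one orthonormal basis and exactly sparse in one well-conditioned frame, and it can be recovered by convex optimization. For Sobolev orders $0\le s\le2$, this holds on all graphs precisely when $s\ge1$.

We have not determined the optimal factor for general orthonormal bases, which lies between the orders $\sqrt{\log N}$ and $\log N$. It also remains open whether the frame of Thm.\ \ref{thmframe} can be replaced by a non-orthogonal basis with comparable sparsity and condition number.

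\appendix

\section{}\label{appa}
\begin{proof}[Proof of Prop.\ \ref{proplog}]
$(i)$ Write $T_1=\{w_1\}$. On the complete graph, $\bh^{T_n}_{w_n}$ equals $1/n$ outside $T_n$, and has energy $N(1-1/n)\le N$. The coefficients of the dipole between $w_N$ and $w_1$ thus have $l_1$-norm at least
\[\frac1{\sqrt N}\Big(1+\sum_{n=2}^{N-1}\frac1n\Big)\ge\frac{\ln N}{\sqrt N}.\]
The norm of this dipole is $\sqrt{2/N}$.

$(ii)$ Let $v_0,\dots,v_H$ be a uniformly random path from the root to a leaf. Let $\|\bphi\|=1$ and $\phi(v_0)=0$. Condition on $v_i$, and let $\epsilon_j^2$ be the energy of $\bphi$ on the $2^j$ edges in the $j$-th layer below $v_i$. The increment of $\bphi$ along the path in that layer has second moment $2^{-j}\epsilon_j^2$. By the Minkowski and Cauchy-Schwarz inequalities,
\[\mathbb E\big[(\phi(v_H)-\phi(v_i))^2\,\big|\,v_i\big]^{1/2}\le\sum_{j\ge1}2^{-j/2}\epsilon_j\le1.\]
Stop at the first $i$ with $|\phi(v_i)|>2$. Increments are at most $1$, so $|\phi(v_i)|\le3$. Conditionally on stopping there, $\phi(v_H)^2$ has mean at most $16$, and $|\phi(v_H)|$ has mean at least $1$. If the path never stops, then $\phi(v_H)^2\le2|\phi(v_H)|$. Altogether,
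\[\mathbb E\,\phi(v_H)^2\le16\,\mathbb E|\phi(v_H)|.\]
Sum this over an orthonormal basis. The values $\phi_n(v_H)$ are the coefficients of the dipole $\bg_{v_Hv_0}$, whose energy is $H$. Hence $H\le16K\sqrt H$.
\end{proof}

\section{}\label{appb}
\begin{proof}[Proof of Prop.\ \ref{propneg}]
\textit{The graph.} Let $q$ be an odd prime, $r=q^2+q+1\le2q^2$ and $\mu=\lceil(20q^5)^{1/(1-s)}\rceil$. Take the incidence graph of the $q^3$ points and the $q^2r$ affine lines of $\mathbb F_q^3$, and attach $\mu$ leaves to each point. Then $N\le3q^3\mu$, so
\begin{equation}\label{size}
N^{1-s}\le120q^8 .
\end{equation}

\textit{A low-frequency eigenspace.} The line-point incidence matrix ${\bf B}$ satisfies ${\bf B}^T{\bf B}=(r-1){\bf I}+{\bf 1}{\bf 1}^T$. For a zero-sum vector ${\bf y}$ indexed by the points, define three signals, each extended by zero:
\begin{itemize}
\item ${\bf u}_1({\bf y})$ equals ${\bf y}$ on the points;
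\item ${\bf u}_2({\bf y})$ equals $y(z)/\sqrt\mu$ on the leaves of each point $z$;
\item ${\bf u}_3({\bf y})$ equals ${\bf B}{\bf y}/\sqrt{r-1}$ on the lines.
\end{itemize}
These maps are Euclidean isometries, with ranges which are Euclidean-orthogonal to each other and to ${\bf 1}$. For each ${\bf y}\ne{\bf 0}$, the Laplacian acts on the span of the three signals as
\[\begin{pmatrix}\mu+r&-\sqrt\mu&-\sqrt{r-1}\\-\sqrt\mu&1&0\\-\sqrt{r-1}&0&q\end{pmatrix}.\]
Its least eigenvalue $\lambda$ is positive. The test vector $(1,\sqrt\mu,0)$ shows that $\lambda\le r/\mu\le1/2$. By interlacing, the other two eigenvalues are at least $1$. A unit eigenvector $(\alpha_1,\alpha_2,\alpha_3)$ for $\lambda$ satisfies
\[\alpha_2=\frac{\sqrt\mu\,\alpha_1}{1-\lambda},\qquad\alpha_3=\frac{\sqrt{r-1}\,\alpha_1}{q-\lambda},\]
whence $\alpha_1^2\ge1/(4\mu+3)\ge1/(5\mu)$. The signals ${\bf u}({\bf y})=\sum_i\alpha_i{\bf u}_i({\bf y})$ form a space of eigenvectors for $\lambda$, of dimension $q^3-1$. The Euclidean projector ${\bf \Pi}$ onto this space is also orthogonal for $\|\cdot\|_{(s)}$.

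\textit{Many nearly orthogonal dipoles.} Let $\ell,\ell'$ be distinct parallel lines, ${\bf b}=\be_\ell-\be_{\ell'}$ and $\bx=\bL^\dagger{\bf b}$. Then
\[{\bf \Pi}{\bf b}=\frac{\alpha_1}{q-\lambda}\,{\bf u}({\bf 1}_\ell-{\bf 1}_{\ell'}),\qquad\|{\bf \Pi}\bx\|^2_{(s)}=\lambda^{s-2}\frac{2q\alpha_1^2}{(q-\lambda)^2}\ge\frac{\mu^{1-s}}{10q^5}\ge2 .\]
The vector ${\bf b}$ is the sum of a vector in the range of ${\bf u}_3$ and a vector on the lines which is annihilated by ${\bf B}^T$. On the latter, $\bL$ acts as multiplication by $q$. Hence ${\bf b}-{\bf \Pi}{\bf b}$ involves only eigenvalues which are at least $1$, and $\|\bx-{\bf \Pi}\bx\|^2_{(s)}\le\|{\bf b}\|_2^2=2$. It follows that
\begin{equation}\label{half}
\|\bx\|_{(s)}\le\sqrt2\,\|{\bf \Pi}\bx\|_{(s)}.
\end{equation}
In each of the $r$ directions, form $(q^2-1)/2$ disjoint pairs of lines. This gives at least $q^4/2$ dipoles $\bx_i$. Put ${\bf a}_i={\bf \Pi}\bx_i/\|{\bf \Pi}\bx_i\|_{(s)}$. These vectors have the same inner products as the vectors $({\bf 1}_\ell-{\bf 1}_{\ell'})/\sqrt{2q}$. Distinct lines share at most one point, so
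\[|\ip{{\bf a}_i}{{\bf a}_{i'}}_{(s)}|\le1/q\qquad\text{for }i\ne i'.\]

\textit{Counting.} Suppose that each $\bx_i$ has a representation with $\|\bc\|_1\le K\|\bx_i\|_{(s)}$. We claim that $K^2\ge q/8$, and may assume that $K^2\le q/4$. Let ${\bf d}_j$ be the columns of ${\bf \Pi}\bD$. This operator has norm at most $1$ and rank less than $q^3$, so
\[\|{\bf d}_j\|_{(s)}\le1,\qquad\sum_j\|{\bf d}_j\|^2_{(s)}\le q^3 .\]
By (\ref{half}), each ${\bf a}_i$ is a combination of the ${\bf d}_j$ with coefficients of $l_1$-norm at most $\sqrt2K$. We can therefore assign to each $i$ an index $j$ with $\ip{{\bf a}_i}{{\bf d}_j}^2_{(s)}\ge1/(2K^2)$.

Let $n_j$ be the number of vectors assigned to $j$. Their Gram matrix has norm at most $1+n_j/q$, and so
\[\frac{n_j}{2K^2}\le\Big(1+\frac{n_j}q\Big)\|{\bf d}_j\|^2_{(s)}\le\|{\bf d}_j\|^2_{(s)}+\frac{n_j}{4K^2}.\]
Thus $n_j\le4K^2\|{\bf d}_j\|^2_{(s)}$. Summation over $j$ gives $q^4/2\le4K^2q^3$, which proves the claim. By (\ref{size}), $\sqrt{q/8}\ge\frac14N^{(1-s)/16}$.
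\end{proof}

\end{document}
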